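# A Short Proof of Perfect Reconstruction in Neuromorphic Sampling of Periodic Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuromorphic encoder reports each instant at which its input has moved by a threshold $C$, together with the direction of the move. Kamath and Seelamantula showed that a stream of $K$ pulses, filtered by an alias-cancelling kernel, can be recovered from these events if $C<R/(2K+1)$, where $R$ is the dynamic range of the filtered signal. We keep their setting: it is noiseless and periodic, the initial value is known, and the pulse is known and has no spectral zero at the $2K+1$ retained harmonics. We give a short proof that uses no spectral estimation. It consists of a count of steps around a cycle and one matrix factorization, and it works under the weaker condition $C\le R/(K+2)$. Separately, we give explicit reconstruction formulas, and show that $K+2$ is the smallest constant valid for all alias-cancelling kernels and all streams of at most $K$ pulses.

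**Index Terms.** Neuromorphic sampling, send-on-delta sampling, finite rate of innovation, perfect reconstruction.

## I. Introduction

Neuromorphic sampling, also called send-on-delta sampling [2], lets a signal decide when it is measured. The encoder stores one amplitude and stays silent until the input departs from it by a threshold. It then emits an *event*, consisting of a time and a sign, and stores the new amplitude. The pixels of an event camera work in this way [3]. A larger threshold typically saves events, so it is natural to ask how large it can be before information is lost.

### A. Sparse Signals and Their Events

Fix $K\ge1$ and $T>0$, and put $\omega_0=2\pi/T$. We consider the finite-rate-of-innovation (FRI) signals

$$
x(t)=\sum_{k=0}^{K-1}a_k\varphi(t-\tau_k), \tag{1}
$$

where the pulse $\varphi$ is known and may be a Dirac impulse. The coefficients $a_k\in\mathbb R$ and the distinct shifts $\tau_k\in[0,T)$ are unknown. Coefficients may vanish, and no separation of the shifts is required. The sampling kernel $g$ is known and satisfies the *alias-cancellation conditions*

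$$
\hat g(l\omega_0)\neq0\ \text{ for } |l|\le K,\qquad \hat g(l\omega_0)=0\ \text{ for } |l|>K\qquad(l\in\mathbb Z). \tag{2}
$$

The real-valued filtered signal $f$ is fed to an encoder with threshold $C$, started at a time $t_0$. The main theorem of Kamath and Seelamantula [1, Proposition 1] states that $x$ can be perfectly recovered from the events when

$$
0<C<\frac{f_{\max}-f_{\min}}{2K+1}, \tag{3}
$$

where $f_{\max}$ and $f_{\min}$ are the extreme values of $f$ on $[0,T]$. The theorem rests on three standing assumptions, which we list with the places where [1] uses them.

- **(A1)** The signal $x$ is periodized with period $T$ before filtering [1, Eqs. (11)–(14)].
- **(A2)** $\hat\varphi(l\omega_0)\ne0$ for $|l|\le K$. This is the invertibility of the matrix $\mathbf S$ in [1, Section III-A].
- **(A3)** The threshold $C$ and the initial value $f(t_0)$ are known [1, Algorithm 1].

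Neither (A2) nor the initial value can be dropped (Section III-D).

### B. Related Literature

Vetterli, Marziliano and Blu [4] introduced FRI sampling, with reconstruction by Prony's annihilating filter. Tur, Eldar and Friedman [5] treated kernels of type (2) and noted that nonuniform samples also suffice. Time encoding of FRI signals was studied by Alexandru and Dragotti [6], and then in the Fourier domain by Kamath, Rudresh and Seelamantula [7] and by Naaman, Mulleti and Eldar [8].

The only earlier proof for condition (3) that we know is the one in [1], whose plan is shared by [7] and [8]. It counts events, converts them to amplitudes, and solves for Fourier coefficients. It then invokes Prony's method, which obtains the shifts from the null space of a Toeplitz matrix, and finishes with a regression for the coefficients.

We borrow several ideas. Proving uniqueness by subtracting two sparse signals is standard; see Donoho and Elad [9] and Lu and Do [10]. Vandermonde matrices occur throughout [1], [4], [5], [7], [8]. Reading events as a walk whose range tracks that of the input is central to Moser's work on threshold-based sampling [11], [12]. The formulas of Section III-B use the $t$-transform of [13] and the matrix pencil of Hua and Sarkar [14].

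### C. Contributions of this Paper

Under (2) and (A1)–(A3), we prove perfect reconstruction whenever

$$
0<C\le\frac{f_{\max}-f_{\min}}{K+2}. \tag{4}
$$

Since $K+2\le2K+1$, this contains the theorem of [1], and it nearly doubles the admissible threshold for large $K$.

The whole proof is Lemma 1 and Section III-A. Beyond elementary linear algebra, its only algebraic input is that a nonzero polynomial has no more roots than its degree. One square linear system settles the shifts and the coefficients together, so the annihilating filter, the Toeplitz null space, the root finding and the regression are not needed.

The rest of the paper is supplementary. It gives explicit formulas, extensions to periodic splines and to several channels, and a proof that $K+2$ is optimal among constants that do not depend on the kernel. To our knowledge, the cyclic count, condition (4) and its optimality are new.

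## II. Mathematical Preliminaries

### A. Neuromorphic Sampling

**Definition 1** (Neuromorphic encoder [1], [13]). Given a continuous real signal $f$, a threshold $C>0$ and a starting time $t_0$, the events $(t_m,p_m)$, $m\ge1$, are defined by

$$
t_m=\min\{t>t_{m-1}:|f(t)-f(t_{m-1})|=C\},\qquad f(t_m)-f(t_{m-1})=p_mC .
$$

If the set is empty, there are no further events and we put $t_m=\infty$.

We call the values $f(t_m)$ *levels*. By continuity,

$$
|f(t)-f(t_m)|<C\qquad\text{for } t_m\le t<t_{m+1}. \tag{5}
$$

**Lemma 1** (Events in one period). *If $f$ is real, continuous and $T$-periodic, and (4) holds, then at least $2K+1$ events occur in $(t_0,t_0+T)$.*

*Proof.* Suppose there are only $L\le2K$. Arrange the levels $f(t_0),\dots,f(t_L)$ in a cycle. Neighbours differ by at most $C$. For the last and the first, this follows from (5) as $t\uparrow t_0+T$, because $f(t_0+T)=f(t_0)$. On a cycle with at most $2K+1$ vertices, any two vertices are at most $K$ steps apart, so any two of these levels differ by at most $KC$. By (5) and periodicity, every value of $f$ is at distance less than $C$ from one of them. Hence $f_{\max}-f_{\min}<(K+2)C$, contrary to (4). ∎

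### B. Remarks on the Count

With $t_0=0$, the events of Lemma 1 lie in the measurement interval $[0,T]$ of [1]. The lemma also holds in any later window $(s,s+T)$. Start the cycle with the level stored at time $s$. The first and last levels then differ by a multiple of $C$ that is less than $2C$, and the proof is otherwise unchanged.

Lemma 1 replaces [1, Lemma 1], which infers $L$ events from $f_{\max}-f_{\min}>LC$ for any continuous signal. That inference is off by one. A signal that starts at $0$, falls to $-3C/4$ and then rises to $(L-\frac14)C$ produces only $L-1$ events.

## III. Kernel-based Neuromorphic Sampling

### A. Reconstruction of Pulse Streams

Filtering multiplies the $l$th Fourier coefficient by $\hat g(l\omega_0)$. Thus (A1), (A2) and (2) give

$$
f(t)=\sum_{k=0}^{K-1}a_kh(t-\tau_k),\qquad h(t)=\sum_{l=-K}^{K}w_le^{\mathrm jl\omega_0t},\qquad w_l=\frac{\hat\varphi(l\omega_0)\hat g(l\omega_0)}{T}\neq0. \tag{6}
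$$

Put $N=2K+1$ and $\mathbf W=\operatorname{diag}(w_l)$. For points $s_1,\dots,s_N$ that are distinct modulo $T$, the square matrix

$$
\mathbf E(\boldsymbol s)=\big[e^{\mathrm jl\omega_0s_m}\big]_{1\le m\le N,\ |l|\le K}
$$

is invertible. Indeed, if $\mathbf E(\boldsymbol s)\mathbf v=\mathbf 0$, then the polynomial $\sum_lv_lz^{l+K}$ has degree less than $N$ and the $N$ roots $e^{\mathrm j\omega_0s_m}$, so $\mathbf v=\mathbf 0$.

Assume (4). By Lemma 1, the instants $t_1,\dots,t_N$ exist and are distinct modulo $T$. Let $\tilde x$ be any signal of the form (1) whose filtered version $\tilde f$ has the same initial value and the same first $N$ events as $f$. Together, $x$ and $\tilde x$ use at most $2K$ shifts. Padding with zero coefficients, write

$$
x(t)-\tilde x(t)=\sum_{k=1}^{N}b_k\varphi(t-\sigma_k)
$$

with distinct $\sigma_k\in[0,T)$. The signals $f$ and $\tilde f$ start at the same value and make the same steps $p_mC$, so they agree at $t_1,\dots,t_N$. By (6), this says that

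$$
\mathbf 0=\big[h(t_m-\sigma_k)\big]_{m,k}\,\mathbf b=\mathbf E(\boldsymbol t)\,\mathbf W\,\mathbf E(\boldsymbol\sigma)^{\mathsf H}\,\mathbf b, \tag{7}
$$

where $\mathsf H$ denotes the conjugate transpose. All three factors are invertible. Hence $\mathbf b=\mathbf 0$ and $\tilde x=x$. This proves the following result.

**Proposition 1** (Perfect reconstruction of pulse streams). *Assume (2) and (A1)–(A3), and suppose that*

$$
0<C\le\frac{f_{\max}-f_{\min}}{K+2},
$$

*as is the case under (3). Then the first $2K+1$ events occur within one period, and they determine $x$ uniquely among all signals of the form (1).*

The competing signal $\tilde x$ was not required to satisfy any threshold condition.

### B. Explicit Reconstruction

A factorization of the same kind computes the signal. Discard the zero coefficients in (1), and let $r$ be the number of those that remain. Then $r\ge1$, because $f$ is not constant. Put $u_k=e^{-\mathrm j\omega_0\tau_k}$ and $c_l=\sum_ka_ku_k^{\,l}$. By (6) and Definition 1,

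$$
[c_l]_{|l|\le K}=\mathbf W^{-1}\mathbf E(\boldsymbol t)^{-1}\Big[f(t_0)+C\sum_{i=1}^{m}p_i\Big]_{m=1}^{N}. \tag{8}
$$

For $n\le K$, let $\mathbf U_n=[u_k^{\,i}]_{0\le i<n,\ 0\le k<r}$. The square matrix $\mathbf U_r$ is invertible, by the same count of roots. Since $\bar u_k=u_k^{-1}$,

$$
[c_{i-i'}]_{0\le i,i'<n}=\mathbf U_n\operatorname{diag}(a_k)\,\mathbf U_n^{\mathsf H}. \tag{9}
$$

This matrix is invertible for $n=r$ and singular for $n>r$. Replacing $a_k$ by $a_k(u_k-z)$ in (9) gives

$$
\det\big[c_{i-i'+1}-zc_{i-i'}\big]_{0\le i,i'<r}=|\det\mathbf U_r|^2\prod_{k=0}^{r-1}a_k(u_k-z). \tag{10}
$$

Therefore, under the hypotheses of Proposition 1, the following procedure is exact.

> **Algorithm 1: Reconstruction from $2K+1$ events.**
> 1. Compute $c_{-K},\dots,c_K$ from (8).
> 2. Let $r$ be the largest $n\le K$ for which the left side of (9) is invertible.
> 3. Find the $u_k$, and hence the $\tau_k$, as the roots of the left side of (10).
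> 4. Set $\mathbf a=\mathbf U_r^{-1}[c_0,\dots,c_{r-1}]^\top$.

### C. Reconstruction of Nonuniform Splines

Consider the $T$-periodic signals $x$ for which $\mathrm D^{n+1}x$ consists of at most $K$ Dirac impulses per period, with $n\ge0$ known. Under (2), (A3) and (4), the events determine $x$ within this class as well.

Indeed, suppose $x$ and $\tilde x$ give the same data. Lemma 1 and the invertibility of $\mathbf E(\boldsymbol t)$ show that their Fourier coefficients agree for $|l|\le K$. Multiplying by $(\mathrm jl\omega_0)^{n+1}$ gives $\mathbf E(\boldsymbol\sigma)^{\mathsf H}\mathbf b=\mathbf 0$, where $\boldsymbol\sigma$ and $\mathbf b$ are the padded locations and weights of the impulses of $\mathrm D^{n+1}(x-\tilde x)$. So $\mathbf b=\mathbf 0$. The periodic signal $x-\tilde x$ is then constant, and its mean is zero.

### D. Examples and Sharpness

*The initial value is needed.* For $K=1$, the signals $\varphi(t)$ and $-\varphi(t-T/2)$ have nonconstant filtered versions that differ by the constant $2w_0$. Their events coincide for every $C$.

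*Assumption (A2) cannot be dropped.* Let $K=2$, and take a real pulse whose spectrum vanishes at $\omega_0$ but not at $2\omega_0$ or $3\omega_0$. Then $\varphi(t)$ and $\varphi(t-T/2)$ have different periodizations and the same nonconstant filtered version.

*The constant in (4) is optimal.* The Appendix constructs two signals that share a pattern of $2K$ events per period, with the following outcome.

**Proposition 2** (Optimality over all kernels). *Let $K\ge1$ and $0<\kappa<K+2$. Assume (A1), and let $\varphi$ be a real pulse satisfying (A2). There exist a kernel satisfying (2), a threshold $C$, a time $t_0$, and two different streams of at most $K$ pulses whose filtered versions have the same initial value and the same events, although both have dynamic range greater than $\kappa C$.*

We do not claim that (4) is optimal for each individual kernel.

## IV. Multichannel Neuromorphic Sampling

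### A. SIMO Neuromorphic Sampling

In the single-input multi-output (SIMO) configuration, $Q$ encoders observe the same $f$. Equation (7) needs only $2K+1$ instants, distinct modulo $T$, at which $f$ is known. Thus, under (2) and (A1)–(A3), the signal is determined whenever the channels together supply that many.

The condition in [1, Proposition 2], namely distinct thresholds below $Q(f_{\max}-f_{\min})/(2K+1)$, does not by itself ensure recovery. Take $K=1$, $Q=4$, $T=2\pi$, $t_0=0$ and $h(t)=1+2\cos t$. The two signals $h(t\mp\pi/2)=1\pm2\sin t$ have the same initial value. Four distinct thresholds in $(4,16/3)$ meet that condition and produce no events.

### B. MIMO Neuromorphic Sampling

In the multi-input multi-output (MIMO) configuration, each encoder observes its own signal of the form (1). If (2), (A1)–(A3) and (4) hold in every channel, then Proposition 1 recovers each input. This contains [1, Proposition 3].

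## V. Conclusions

In the noiseless periodic setting of [1], perfect reconstruction follows from two observations. The levels visited in one period form a cycle, so a dynamic range of $(K+2)C$ forces $2K+1$ events. At those instants, the matrix of any $2K+1$ distinct shifts of the filtered pulse is a product of three invertible matrices. We have not addressed stability under noise, or the best threshold for a particular kernel.

## Appendix: Proof of Proposition 2

Rescale time so that $T=2\pi$. Let $\mathcal P$ be the space of real trigonometric polynomials of degree at most $K$, and write $f_l$ for the coefficient of $e^{\mathrm jlt}$ in $f\in\mathcal P$.

*Step 1: Two polynomials with the same events.* Put $y_i=c+iC$, where $(c,C)$ lies in the open triangle $C>0$, $-1<y_0$, $y_K<1$. Any $f\in\mathcal P$ close enough to $\cos t$ has one falling arc and one rising arc per period. Let $s_1<\dots<s_{2K}$ be the instants in $(0,2\pi)$ at which it falls through $y_{K-1},\dots,y_0$ and then rises through $y_1,\dots,y_K$. Define

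$$
q^f(t)=\prod_{m=1}^{2K}\sin\frac{t-s_m}{2}\in\mathcal P .
$$

For $f=\cos t$, the coefficients of $q^f$ are real-analytic functions of $(c,C)$. As $(c,C)\to(-1,0)$, they tend to the coefficients of $\cos^{2K}(t/2)$, which are all positive. Hence all of them are nonzero on a dense subset of the triangle. Fix a point of this subset at which

$$
y_{-1}<-1,\qquad y_{K+1}>1,\qquad \kappa C<2 .
$$

This is possible because these conditions are open, and they hold when $c=-KC/2$ and $C$ is slightly larger than $2/(K+2)$.

On a small open neighbourhood $\mathcal U$ of $\cos t$ in $\mathcal P$, the following statements hold.

- The dynamic range of $f$ exceeds $\kappa C$.
- Each $s_m$ is the only solution of its level equation in a fixed small interval, and depends continuously on $f$.
- No coefficient of $q^f$ vanishes.
- The encoder started at $t_0=s_{2K}-2\pi$ fires exactly at the instants $s_m+2\pi n$, $n\ge0$, because $f$ reaches neither $y_{-1}$ nor $y_{K+1}$.

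Since $q^f$ vanishes at every $s_m$, the polynomials $f$ and $f+\varepsilon q^f$ have the same $s_m$ whenever both lie in $\mathcal U$. They then have the same initial value and the same events.

*Step 2: Realization by pulse streams.* For $\nu=\sum_ka_k\delta_{\tau_k}$, with shifts taken modulo $2\pi$, write $\nu_l=\sum_ka_ke^{-\mathrm jl\tau_k}$. Choose

$$
\nu=-\delta_\pi\quad(K=1),\qquad\quad \nu=\frac{\delta_\theta+\delta_{-\theta}}{2\cos\theta},\ \ \theta=\frac{\pi}{2K}\quad(K\ge2).
$$

Then $\nu_{\pm1}=1$, and $\nu_l\ne1$ for all other $|l|\le K$. For small $\zeta\in\mathbb C$, write $1+\zeta=\lambda e^{-\mathrm j\alpha}$ with $\lambda>0$, and let $\nu^\zeta$ be $\nu$ scaled by $\lambda$ and delayed by $\alpha$. Then $\nu_1^\zeta=1+\zeta$, while $\nu_l^\zeta$ stays bounded away from $1$ for $|l|\le K$, $l\ne\pm1$.

Let $\mathcal B\subset\mathcal U$ be a closed ball centred at $\cos t$ in the affine space $\{f\in\mathcal P:f_{\pm1}=\frac12\}$. For $f\in\mathcal B$, put $\zeta=2\varepsilon q_1^f$ and define $\Psi(f)\in\mathcal P$ by

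$$
\Psi(f)_{\pm1}=\tfrac12,\qquad \Psi(f)_l=\frac{\varepsilon q_l^f}{\nu_l^{\zeta}-1}\quad(|l|\le K,\ l\ne\pm1).
$$

Uniformly on $\mathcal B$, we have $\Psi(f)=\cos t+O(\varepsilon)$. So, for small $\varepsilon>0$, the map $\Psi$ sends $\mathcal B$ continuously into itself, and $f+\varepsilon q^f\in\mathcal U$ for all $f\in\mathcal B$.

By Brouwer's theorem, a continuous map of a finite-dimensional closed ball into itself has a fixed point. At a fixed point $f$ of $\Psi$,

$$
f_l\neq0\qquad\text{and}\qquad \nu_l^\zeta f_l=f_l+\varepsilon q_l^f\qquad(|l|\le K).
$$

Let $g(t)=\sum_{|l|\le K}\big(f_l/\hat\varphi(l)\big)e^{\mathrm jlt}$ on $[-\pi,\pi]$, and let $g=0$ elsewhere. This real kernel satisfies (2) and gives $h=f$ in (6). The streams $\varphi$ and $\nu^\zeta*\varphi$ have at most $K$ pulses each, and their filtered versions are $f$ and $f+\varepsilon q^f\ne f$. By Step 1, they have the required properties. ∎
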